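# Particle Gaussian Mixture Filters without Perfect Clustering: Lower Bounds for Schemes That Keep Every Particle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The particle Gaussian mixture (PGM) filter propagates $N$ samples, clusters them, and fits a Gaussian to each cluster. Its convergence theory assumes perfect clustering. In this paper, we prove lower bounds for every scheme that sorts all the particles into at most $K$ clusters by their positions and fits each cluster by its moments. We construct models in $\mathbb R^d$ whose true filter is a mixture of at most $M$ Gaussians and contracts by a factor $1-1/\tau$ per step. On these models, perfect clustering has expected $L_1$ error $O(d/\sqrt N)$ at all times. Let $c$ be a small absolute constant and $K\le c\tau$. If $M\ge3$ and $K<2^{(M-2)d}$, no such scheme has a worst-case convergence exponent above $e^{-c\tau}$. If $M=3$ and $\tau\le cd$, every such scheme fails on some model with probability at least $1/2$, for each $N$ from $d$ to $\exp(e^{c\tau})$. The models vary in time, depend on $N$ and on the scheme, and have uninformative measurements. Schemes that discard particles are not covered.

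## I. Introduction

Filtered densities of nonlinear systems often have several modes, which a single Gaussian cannot describe. Gaussian sum filters [1] handle this with a mixture. Particle filters make no assumption on the shape of the density, but their weights can collapse unless the ensemble grows exponentially with the dimension [2].

The PGM filter of Raihan and Chakravorty [3] combines the two approaches. It predicts with particles, recovers a Gaussian mixture model (GMM) by clustering, and applies a Kalman update to each mode. Their analysis gives accuracy uniformly in time when the filter densities are GMMs, the Kalman update is adequate, the true filter forgets exponentially, and the clustering is perfect. They argue that the ensemble need only grow as $d^2$, and they leave the effect of the clustering scheme as an open problem. Implementations use k-means and its variants [3], [4].

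In this paper, we show that their guarantee cannot be made uniform over models by any choice of clustering scheme, unless the number of clusters is large. We allow every hard or soft assignment of all the particles to at most $K$ clusters, based on particle positions and followed by a moment fit. Computation and memory are unrestricted.

Let the true filter have at most $M$ Gaussian modes and contract by $1-1/\tau$ per step, where $\tau\ge C_0K$ for an absolute constant $C_0$. For each scheme and each $N$ in the stated range, we construct a time-varying model with uninformative measurements on which the following happens by time $\tau\log N$.

1. **Instability** ($M=3$, $d=1$, $N\ge C_0\tau$). An initial $L_1$ error of $O(\tau/N)$ grows to $1/3$ with probability at least $\frac34N^{-e^{-c\tau}}$.
2. **Doubly exponential ensemble size** ($M=3$, $d\ge C_0\tau$, $d\le N\le\exp(e^{c\tau})$). From an exact start, the error reaches $1/3$ with probability at least $1/2$.
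3. **Loss of the Monte Carlo rate** ($M\ge3$, $K<2^{(M-2)d}$, $N$ large). From an exact start, the error reaches $1/3$ with probability at least $N^{-e^{-c\tau}}$.

On the models in 2 and 3, perfect clustering has expected error $O(d/\sqrt N)$ at every time.

The mechanism is a feedback loop. A cluster that joins two modes places mass where the true density has almost none. The dynamics turn this stray mass into many false modes and hide a small true mode among them. The scheme cannot give each mode its own cluster, so the true mode usually becomes stray mass as well. The stray mass then grows faster than the system forgets it.

Section II defines the schemes. Section III builds the feedback loop, and Section IV starts it in three ways to obtain the three results.

## II. Preliminaries: Filtering with a Clustering Scheme

The state $x\in\mathbb R^d$ has transition densities $p_n(\cdot|x)$ and true filtered density $\pi_n$. We write $\mathcal G(\mu,P)$ for a Gaussian law and $\|\cdot\|$ for the $L_1$ (total variation) norm. The letter $C$ denotes absolute constants.

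In all our models the measurement is linear with zero measurement matrix and Gaussian noise. The Bayes and Kalman updates are then both the identity, so the update step contributes no error.

At time $n$, the PGM filter draws independent particles $X^1,\dots,X^N$ from $\int p_n(\cdot|x)\hat\pi_{n-1}(dx)$. It clusters them to obtain $\hat\pi_n=\sum_i\omega_i\mathcal G(\mu_i,P_i)$.

**Definition 1.** A *$K$-clustering scheme* chooses numbers $r_{ik}\ge0$ with $\sum_{i=1}^Kr_{ik}=1$ for each particle $k$. For each cluster with $n_i=\sum_kr_{ik}>0$, it returns
$$\omega_i=\frac{n_i}N,\qquad \mu_i=\frac1{n_i}\sum_kr_{ik}X^k,\qquad P_i\succeq\frac1{n_i}\sum_kr_{ik}(X^k-\mu_i)(X^k-\mu_i)^T.\tag{1}$$
Its choices may depend measurably on $n$, $N$, the present and past propagated ensembles, the measurements, and independent random numbers. It sees neither the kernel nor the point from which a particle was propagated.

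This includes k-means, EM with unconstrained covariances, covariance inflation, moment-preserving merging, and any rule that selects at most $K$ clusters. In particular it includes the implementation in [3]. A scheme may be tuned to $d$, $M$ and $\tau$.

In our models each transition also produces a label. Under the true law, the label is the index of the mode of $\pi_n$ that generated the state. *Perfect clustering* groups the particles by label and uses the usual sample covariance, taken as zero for a single particle.

**Definition 2.** A model is *$(d,M,\tau)$-benign* for the ensemble size $N$ if:

- every true predicted and filtered density is a mixture of at most $M$ nondegenerate Gaussians on $\mathbb R^d$;
- every step of the true filter contracts the distance between any two priors by the factor $\rho=1-1/\tau$;
- with perfect clustering and $\hat\pi_0=\pi_0$, we have $\sup_n\mathbb E\|\hat\pi_n-\pi_n\|\le Cd/\sqrt N$.

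We use three elementary facts about Gaussians.

**Lemma 1.**

(a) *If $0<\sigma\le s/2$ and $|z|\le s$, then $\mathcal G(z,\sigma^2)\le(2s/\sigma)\,\mathcal G(0,s^2)$ as densities on $\mathbb R$.*

(b) *Let $\ell$ be affine and suppose $n_i^{-1}\sum_kr_{ik}\ell(X^k)^2\ge\lambda^2$ with $\lambda>0$. Then $\mathcal G(\mu_i,P_i)$ gives mass at most $2t/\lambda$ to $\{|\ell|\le t\}$.*

(c) *The Gaussian $\hat G$ fitted to $m$ independent draws from a nondegenerate Gaussian $G$ satisfies $\mathbb E\|\hat G-G\|\le9d/\sqrt m$.*

*Proof.* (a) The largest ratio of the densities is $(s/\sigma)\exp\big(z^2/(2(s^2-\sigma^2))\big)$, and $e^{2/3}<2$.

(b) We may assume $t<\lambda/2$. By (1), $\ell$ has mean $\mu$ and variance $s^2$ with $\mu^2+s^2\ge\lambda^2$. If $s\ge\lambda/2$, its density is at most $1/\lambda$. Otherwise $[-t,t]$ is at distance at least $\lambda/3$ from $\mu$. At distance $y$ from its mean, a normal density is at most $1/(y\sqrt{2\pi e})$, which again gives the bound $1/\lambda$. If $s=0$, the mass is zero.

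(c) The case $m=1$ is trivial. For $m\ge2$, take $G=\mathcal G(0,I)$ by affine invariance. If $\|\hat P-I\|_F\le1/2$, then $2\,\mathrm{KL}(\hat G\|G)\le|\hat\mu|^2+\|\hat P-I\|_F^2$. Pinsker's inequality and the trivial bound $2$ therefore give $\|\hat G-G\|\le|\hat\mu|+4\|\hat P-I\|_F$ in all cases. Finally, $\mathbb E|\hat\mu|^2=d/m$ and $\mathbb E\|\hat P-I\|_F^2=d(d+1)/(m-1)$. ∎

Put $h=N^{-5}$, and let $N\ge\max(K,36)$. Call particle $k$ a *member* of cluster $i$ if $r_{ik}\ge N^{-2}$. Two properties follow.

- **(M1)** Each particle gives total weight at least $1-1/N$ to the clusters of which it is a member.
- **(M2)** If a cluster has a member with $|\ell|\ge N^{-2}$, its Gaussian gives mass at most $1/(3N)$ to $\{|\ell|\le h\}$.

The first holds because $KN^{-2}\le1/N$. The second is Lemma 1(b) with $\lambda^2=N^{-7}$.

## III. An Error Amplifier for the PGM Filter

### A. The Construction

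Let $C_1=2^{30}$, and let $C_0\ge2^{53}$ be a sufficiently large absolute constant. We have not optimized the constants. Throughout, $\tau\ge C_0K$ and $N\ge C_0\tau$. Set
$$\theta=2^{-14},\qquad S=\lfloor2^{-22}\tau\rfloor,\qquad L=2^{16}S\le\tau/64,\qquad \sigma=N^{-10},\qquad \Lambda=N^{12}.$$
Write $x_1$ for the first coordinate of $x$. Define narrow modes and one wide mode by
$$G_i=\mathcal G(ie_1,\sigma^2I)\quad(0\le i\le S+1),\qquad W=\mathcal G\big(0,\mathrm{diag}(N^2,\sigma^2,\dots,\sigma^2)\big).$$
By Lemma 1(a), $G_i\le\Lambda W$. We say that $x$ *lies at site $i$* if $|x_1-i|<1/2$.

Let $u_0$ be the power of two in $[C_1\tau/N,\,2C_1\tau/N)$. The amplifier starts at time $1$. It runs one block of $L$ steps at each of the *levels* $u=u_0,2u_0,\dots,1/8$, and so ends at a time $T\le\tau\log N$. After time $T$ we set $p_n(\cdot|x)=G_0$.

At each time $n\le T$ there is a set $\Gamma_n$ that the true state almost never visits. Write
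$$b_n=\pi_n(\Gamma_n),\qquad g_n=\hat\pi_n(\Gamma_n).$$
We call $g_n$ the *stray mass*. The density $\pi_1$ and the set $\Gamma_1$ are supplied in Section IV.

**Assumption 1.** $b_1\le N^{-13(T+1)}$.

A step from $n$ to $n+1$ at level $u$ is built in three stages.

1. **Hidden variables.** Independently of everything else, draw $J$ uniformly from $\{1,\dots,S\}$, and draw $V_1,\dots,V_S$ independently with density $f(v)=2(1-v)$ on $[0,1]$.

2. **False modes.** Define the probability densities
$$F=\sum_{i=1}^S\frac{V_i}SG_i+\Big(1-\sum_{i=1}^S\frac{V_i}S\Big)G_{S+1},\qquad R=\frac{\Lambda W-F}{\Lambda-1}.$$

3. **Transition.** With $a=\theta u/S$ and $\beta=\rho(\Lambda-1)b_n/(1-b_n)$, set
$$p_{n+1}(\cdot|x)=\begin{cases}(1-\rho)G_0+\rho F,&x\in\Gamma_n,\\ (1-a-\beta)G_0+aG_J+\beta R,&x\notin\Gamma_n,\end{cases}\tag{2}$$
and $\Gamma_{n+1}=\{|x_1|>h,\ |x_1-J|>h\}$.

Draws from the $G_0$ terms have label $0$. Draws from the term $aG_J$ have label $J$. Draws from $F$ or $R$ have label $W$.

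Each value of the hidden variables defines a model, with no feedback from the running filter. We average over these variables in the analysis and fix them at the end.

### B. Analysis of the Amplifier

The next two lemmas hold for every value of the hidden variables.

**Lemma 2.** *Under Assumption 1, $b_n\le N^{-26}$ for $n\le T$, and $\beta\le2N^{-14}$. For $n\ge2$, $\pi_n$ is a mixture of at most three nondegenerate Gaussians. Every step contracts by the factor $\rho$.*

*Proof.* Since $\rho b_nF+(1-b_n)\beta R=\rho\Lambda b_nW$, Eq. (2) gives
$$\pi_{n+1}=w_0G_0+(1-b_n)aG_J+\rho\Lambda b_nW,$$
where $w_0$ is the remaining weight. This also shows that the labels index the true modes.

The Gaussian tail bound gives $b_{n+1}\le N^{12}b_n+e^{-N^{10}/2}$. Since $T\le N^2$, induction yields $b_n\le N^{-13(T+2-n)}$. The bounds on $b_n$ and $\beta$ follow, and $a+\beta\le\rho$ at each step. Both rows of (2) are therefore densities that dominate $(1-\rho)G_0$, which gives the contraction. ∎

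**Lemma 3.** *Under Assumption 1, perfect clustering satisfies*
$$\sup_{n\ge1}\mathbb E\|\hat\pi_n-\pi_n\|\le C\big(d/\sqrt N+\mathbb E\|\hat\pi_1-\pi_1\|\big).$$

*Proof.* Given the labels, the clusters $i=0$ and $i=J$ are independent samples from $G_i$. The fitted second moment of $x_1-i$ has expectation at most $2\sigma^2$. By Chebyshev's inequality, the fitted Gaussian has expected mass at most $2N^{-10}$ in $\Gamma_{n+1}$.

The cluster $W$ has conditional expected weight at most $\rho g_n+\beta$. Hence $\mathbb Eg_{n+1}\le\rho\,\mathbb Eg_n+3N^{-10}$, and so
$$\mathbb Eg_n\le\mathbb E\|\hat\pi_1-\pi_1\|+1/N.$$

At time $n+1$, the label probabilities differ from the true weights by at most $2|g_n-b_n|$ in total. Sampling the labels adds at most $3/\sqrt N$ in expectation. By Lemma 1(c), the weighted fitting errors of the clusters $0$ and $J$ are each at most $9d/\sqrt N$ in expectation. That of the cluster $W$ is at most twice its weight. Adding these terms proves the claim up to time $T$. After time $T$, Lemma 1(c) applies directly. ∎

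We now fix an arbitrary $K$-clustering scheme. "The past" includes all earlier hidden variables, particles and outputs.

Call a site *isolated* if some cluster has at least one member and all its members lie at that site. At most $K$ sites are isolated at a time. Let $I_n$ indicate that the site $J$ is isolated in the step from $n$ to $n+1$.

**Lemma 4.** *Under Assumption 1, if $g_n\ge u/2$ in a step at level $u$, then $\mathbb P(I_n=1\mid\text{past})\le65\theta^2$.*

*Proof.* Replace $\beta R$ by $\beta G_0$ in (2). This changes the probability by at most $N\beta\le\theta^2/2$. Put
$$\vartheta=\frac{(1-g_n)aS}{\rho g_n}\le4\theta,\qquad y_i=V_i+\vartheta\,\mathbf 1\{i=J\}.$$
The particles are now independent draws from
$$\big(1-\rho g_n-(1-g_n)a\big)G_0+\frac{\rho g_n}S\Big[\sum_{i=1}^Sy_iG_i+\Big(S+\vartheta-\sum_{i=1}^Sy_i\Big)G_{S+1}\Big].$$
Given the past, this law depends on $(J,V)$ only through $y$. For $y\in[0,1]^S$, let $\phi_j(y)$ be the probability that site $j$ is isolated under this law. Then $\sum_j\phi_j(y)\le K$.

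We have $\mathbb P(y_J>1-\vartheta)=(2\vartheta)^2\le64\theta^2$. For $\vartheta\le v\le1-\vartheta$, we have $f(v-\vartheta)\le2f(v)$. So on $\{y_j\le1-\vartheta\}$, the density of $y$ given $J=j$ is at most $2\prod_if(y_i)$. The probability that $J$ is isolated is therefore at most
$$64\theta^2+\frac2S\int\sum_{j=1}^S\phi_j(y)\prod_if(y_i)\,dy\le64\theta^2+\frac{2K}S.$$
Finally, $2K/S\le\theta^2/2$ because $\tau\ge2^{53}K$. ∎

The density $f$ vanishes at $1$. This is why a true mode of relative size $\theta$ is found with probability only $O(\theta^2)$, and why the gain in stray mass exceeds the loss in the next lemma.

**Lemma 5.** *Let Assumption 1 hold, and suppose a block at level $u$ starts with stray mass at least $u$. Given the past, it ends with stray mass at least $2u$ with probability at least*
$$1-e^{-c_1\tau}-600\sqrt{\tau/(uN)},$$
*where $c_1>0$ is absolute.*

*Proof. One step.* Put $\gamma_n=\min(g_n,4u)$ and $a_n=(1-g_n)a$. Mark every particle drawn from the term $aG_J$. Mark every particle drawn from $F$ independently with probability $\gamma_n/g_n$. Let $Y$ be the number of marked particles, and let $Y_J$ be the number of those drawn from $G_J$ by either route.

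Given the past, $Y$ is binomial with success probability $\rho\gamma_n+a_n\le5u$. Given also $(J,V)$, the count $Y_J$ is binomial with success probability at most $5u/S$. Define
$$\xi_n=\frac YN-\rho\gamma_n-a_n,\qquad \zeta_n=\Big(\frac{Y_J}N-\frac{5u}S\Big)_+.$$
The $\xi_n$ are martingale differences with conditional variance at most $5u/N$. Also, $\mathbb E(\zeta_n\mid\text{past})\le\sqrt{5u/(SN)}$.

Suppose that every draw from a mode $G_i$ lies at site $i$. A marked particle not drawn from $G_J$ then has $|x_1|\ge1/2$ and $|x_1-J|\ge1/2$. A marked particle drawn from $G_J$ has $|x_1|\ge1/2$. If $I_n=0$, each cluster of which it is a member also has a member with $|x_1-J|\ge1/2$.

By (M2), all these clusters give $\Gamma_{n+1}$ mass at least $1-1/N$. By (M1), $g_{n+1}\ge(Y-I_nY_J)/N-2/N$. Consequently
$$g_{n+1}\ge\gamma_n+a_n-\Delta_n,\qquad \Delta_n=\frac{4u}\tau+\frac2N-\xi_n+\zeta_n+\frac{5u}SI_n.\tag{3}$$

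*The whole block.* We require four events.

- Every draw from a mode $G_i$ lies at site $i$. This fails with probability at most $LNe^{-1/(8\sigma^2)}\le1/N$.
- All partial sums of the $\xi_n$ are at most $u/16$ in absolute value. By Kolmogorov's inequality, this fails with probability at most $1280L/(uN)\le20\tau/(uN)$.
- $\sum\zeta_n\le u/8$. By Markov's inequality, this fails with probability at most $8\sqrt{5L^2/(SuN)}\le573\sqrt{\tau/(uN)}$.
- $\sum I_n\mathbf 1\{g_n\ge u/2\}\le100\theta^2L$. By Lemma 4 and the Azuma–Hoeffding inequality, this fails with probability at most $\exp(-2(35\theta^2)^2L)\le e^{-c_1\tau}$.

Since $uN\ge\tau$, the total failure probability is within the stated bound. Assume that all four events hold.

Consider any run of consecutive steps that each start with $g_n\ge u/2$. Over this run, the five terms of $\Delta_n$ sum to at most $u/16$, $u/16$, $u/8$, $u/8$ and $500u/4096$. Hence $\sum\Delta_n\le u/2$.

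We show by induction that $g_n\ge u/2$ throughout the block. Suppose it holds before time $n$. Let $s\le n$ be the last time in the block with $g_s\ge4u$, or the start of the block if there is none. Then $\gamma_m=g_m$ for $s<m\le n$, and (3) gives
$$g_n\ge\gamma_s+\sum_{m=s}^{n-1}a_m-\frac u2.\tag{4}$$
Since $\gamma_s\ge u$, the induction closes.

Now let $n$ be the end of the block. If the stray mass ever reached $4u$, then (4) gives $g_n\ge7u/2$. Otherwise $g_m<4u\le1/2$ throughout, so $a_m\ge a/2$. Since $La=4u$, (4) gives $g_n\ge u+2u-u/2$. ∎

Put $\delta=3e^{-c_1\tau}$. As $C_0$ is large, there is an absolute $c\in(0,1/C_0]$ with $4\delta\le e^{-c\tau}$ for all $\tau\ge C_0$. Chaining the blocks gives the main property of the amplifier.

**Proposition 1.** *Let $\tau\ge C_0K$ and $N\ge C_0\tau$, and let Assumption 1 hold. For every $K$-clustering scheme, given any history up to time $1$ with $g_1\ge u_0$,*
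$$\mathbb P\big(\|\hat\pi_T-\pi_T\|\ge1/3\big)\ge\tfrac34N^{-\delta}.$$
*The probability includes the hidden variables.*

*Proof.* There are at most $\log_2N$ blocks. Given that the earlier ones succeed, block $j=0,1,\dots$ fails with probability at most $q_j=e^{-c_1\tau}+2^{-j/2}/32\le1/2$. All succeed with probability at least $\exp(-2\sum_jq_j)\ge\frac34N^{-\delta}$. In that case $g_T\ge1/4$, and $\|\hat\pi_T-\pi_T\|\ge2(g_T-b_T)\ge1/3$. ∎

### C. Relationship to Other Results

A single mixture of $M$ Gaussians can be learned to $L_1$ accuracy $\epsilon$ from $\tilde\Theta(Md^2/\epsilon^2)$ samples, whatever its weights and covariances [5]. The statistical cost of one step is thus polynomial. For one cluster and a linear Gaussian model, the resampled ensemble Kalman filter has moment errors of order $N^{-1/2}$, with time-dependent constants [6].

For particle filters, keeping the error small at all times up to $T$ takes order $\log T$ particles in the model of Gerber [7]. Golowich et al. [8] prove a nearly logarithmic lower bound in the horizon for myopic particle methods. The ensemble sizes defeated here are exponential in $T/\tau$.

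Failures of Lloyd's algorithm [9] and of gradient EM [10] concern particular algorithms fitting one mixture. Outliers can break a maximum likelihood fit with a fixed number of components, while additional components can absorb them [11]. Proposition 1 allows additional components and any algorithm of the form (1).

The closest result in spirit is that of Barzilai and Shamir [12]. They design parametric families, in one case depending on the sample size, on which repeated maximum likelihood fitting collapses although a single fit is consistent. They fix the estimator and design the family. We keep the Gaussian mixture family, design contracting dynamics, and treat all clustering schemes.

## IV. Examples

It remains to supply an initial stray mass $u_0$. In each example we bound the failure probability on average over all hidden variables, and then fix values that do at least as well as the average.

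In Examples 2 and 3 we take $\hat\pi_0=\pi_0=G_0$ and $p_1(\cdot|x)=\pi_1$. The density $\pi_1$ consists of $G_0$ and rare modes of total weight $w\le d/N$. By Lemma 1(c), perfect clustering has $\mathbb E\|\hat\pi_1-\pi_1\|\le9d/\sqrt N+4w$. Once Assumption 1 is checked, Lemmas 2 and 3 show that the model is benign.

### A. Example 1: A Small Initial Error

**Proposition 2.** *Let $\tau\ge C_0K$ and $N\ge C_0\tau$. For every $K$-clustering scheme there is a $(1,3,\tau)$-benign model and a density $\hat\pi_1$ with $\|\hat\pi_1-\pi_1\|\le8C_1\tau/N$ such that the PGM filter started from $\hat\pi_1$ satisfies*
$$\mathbb P\big(\|\hat\pi_T-\pi_T\|\ge1/3\big)\ge\tfrac34N^{-\delta}$$
*at a time $T\le\tau\log N$.*

*Proof.* Take $\pi_0=\pi_1=p_1(\cdot|x)=G_0$, $\Gamma_1=\{|x_1|>h\}$ and $\hat\pi_1=(1-2u_0)G_0+2u_0G_1$. Then $b_1\le e^{-N^{10}/2}$, so Assumption 1 holds, and $g_1\ge u_0$. Apply Lemmas 2 and 3 and Proposition 1. ∎

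### B. Example 2: Two Hidden Hyperplanes

In high dimension the scheme creates the stray mass itself. A few points drawn from two unknown hyperplanes carry little information about which of them belong together.

**Proposition 3.** *Let $\tau\ge C_0K$, $d\ge C_0\tau$ and $N\ge d$. For every $K$-clustering scheme there is a $(d,3,\tau)$-benign model on which the exactly initialized PGM filter satisfies*
$$\mathbb P\big(\|\hat\pi_T-\pi_T\|\ge1/3\big)\ge\tfrac23N^{-\delta}$$
*at a time $T\le\tau\log N$. This probability is at least $1/2$ if $N\le\exp(e^{c\tau})$.*

*Proof.* Let $v_1,v_2$ be independent uniform unit vectors, and put $w=d/(4N)$. Define
$$D_s=\mathcal G\big(0,I-(1-\sigma^2)v_sv_s^T\big),\qquad \pi_1=(1-w)G_0+\tfrac w2(D_1+D_2),$$
$$\Gamma_1=\{|x_1|>h,\ |v_1\cdot x|>h,\ |v_2\cdot x|>h\}.$$
Then $b_1\le e^{-N^{10}/2}$, so Assumption 1 holds. Call the draws from $D_1$ and $D_2$ *rare*. By Chebyshev's inequality, their number $m$ lies in $[d/8,3d/8]$ except with probability $16/d$.

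For a uniform unit vector $v$ and an independent unit vector $v'$, the variable $1-(v\cdot v')^2$ is $\mathrm{Beta}(\frac{d-1}2,\frac12)$. With $k=\lfloor d/4\rfloor$, this gives
$$\mathbb E\big(1-(v\cdot v')^2\big)^{-k}=\prod_{i=1}^k\Big(1+\frac1{d-1-2i}\Big)\le2.\tag{5}$$

*The labels are mixed.* We use the standard second moment method for spiked covariances; see [13]. Condition on the set of rare indices, with $m$ in the above range, and on the other particles. Let $Q$ be the law under which the rare labels are independent fair coins and the rare positions are independent $\mathcal G(0,I)$ vectors, independent of the labels.

Under $\mathcal G(0,I)$, the likelihood ratios of two modes of the form $D_s$, with normals $v$ and $v'$, have inner product $(1-(1-\sigma^2)^2(v\cdot v')^2)^{-1/2}$. Given the labels, the actual law, averaged over $v_1$ and $v_2$, has a likelihood ratio against $Q$ that factors over the two labels. Since $m/2\le k$, each factor has second moment at most $2$ by (5). By Cauchy–Schwarz, an event of $Q$-probability $q$ has actual probability at most $2\sqrt q$.

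Call a cluster *pure* if its rare members all have the same label. Under $Q$ the memberships are independent of the labels. A cluster with $s\ge1$ rare members is therefore pure with probability $2^{1-s}$. Since $s2^{1-s}\le1$, the expected number of rare particles that are members of a pure cluster is at most $K$. Under the actual law, this number is thus below $d/16$ except with probability $8\sqrt{K/d}$.

*Mixed clusters are stray.* Let $X$ be rare with label $s$, and let $e$ be $e_1$ or $v_{3-s}$. Given the normals, $e\cdot X$ is normal with variance at least $1-(e\cdot v_s)^2$. By (5), its unconditional density is at most $1$. Hence all these projections have absolute value at least $N^{-2}$, except with probability $Nw\cdot4N^{-2}\le1/N$. On that event, (M2) shows that each cluster with members of both labels gives $\Gamma_1$ mass at least $1-1/N$.

At least $d/16$ rare particles are members of such clusters only. By (M1),
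$$g_1\ge\frac d{32N}\ge\frac{2C_1\tau}N\ge u_0.$$
The exceptional probabilities sum to at most $16/d+8\sqrt{K/d}+1/N\le1/9$. Proposition 1 gives the first claim. If $\log N\le e^{c\tau}\le1/(4\delta)$, then $\frac23N^{-\delta}\ge\frac23e^{-1/4}>\frac12$. ∎

### C. Example 3: Exponentially Many Clusters

Example 2 needs $d$ at least proportional to $K$. We now remove this requirement. We place $2^{(M-2)d}$ points so that any two of them lie in different modes of some $M$-mode density that could have produced them all.

**Proposition 4.** *Let $d\ge1$, $M\ge3$, $K<2^{(M-2)d}$ and $\tau\ge C_0K$. For every $N\ge N_0(d,M,\tau)$ and every $K$-clustering scheme, there is a $(d,M,\tau)$-benign model on which the exactly initialized PGM filter satisfies*
$$\mathbb P\big(\|\hat\pi_T-\pi_T\|\ge1/3\big)\ge N^{-e^{-c\tau}}$$
*at a time $T\le\tau\log N$.*

*Proof.* Put $q=M-2$, $A=2^{qd}$ and $\epsilon=(\log N)^{-3}$. In this proof $N$ is large, and implied constants depend only on $d$, $M$ and $\tau$.

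*The model.* For a word $\nu\in\{0,1\}^q$, let $t(\nu)=1+\sum_{i=1}^q\nu_i\epsilon^{i-1}$. Let $U\subset[1,3]$ be the set of these numbers. The grid $U^d$ has $A$ points.

Draw a coordinate $j$ and a word $\nu^*$ uniformly and independently. For $i\le q$, let $U_i$ consist of the $t(\nu)$ for which $\nu$ first differs from $\nu^*$ at place $i$. Let $U_{q+1}=\{t(\nu^*)\}$. These sets partition $U$.

Put $\epsilon_i=\epsilon^{\min(i,q)}$ and $t_i=\min U_i$. Summing geometric series shows that points of $U_i$ are within $2\epsilon_i$ of $t_i$. Points of $U\setminus U_i$ are at distance at least $\epsilon_i/(2\epsilon)$ from $t_i$.

Let $D_i$ have independent coordinates, with law $\mathcal G(t_i,4\epsilon_i^2)$ in coordinate $j$ and $\mathcal G(0,9)$ in the others. Define
$$\pi_1=\Big(1-\frac1N\Big)G_0+\frac1{N(q+1)}\sum_{i=1}^{q+1}D_i,$$
$$\Gamma_1=\big\{|x_1|>h,\ \ |x_j-t_i|>2\epsilon_i(\log N)^2\text{ for all }i\big\}.$$
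This mixture has $M$ components. Also $b_1\le e^{-(\log N)^4/2}$, so Assumption 1 holds because $T\le\tau\log N$.

*An ambiguous ensemble.* For $z\in U^d$, let $B_z=\mathcal G(z,\epsilon^{2q}I)$. Applying Lemma 1(a) in each coordinate gives $B_z\le(6\epsilon^{-q})^dD_i$ whenever $z_j\in U_i$. Hence, for every $(j,\nu^*)$,
$$\pi_1\ge\Big(1-\frac1N\Big)G_0+\frac\eta N\sum_{z\in U^d}B_z,\qquad \eta=\frac{(\epsilon^q/6)^d}{A(q+1)}.\tag{6}$$

Generate the particles from the terms of (6) and the remainder. Put $m=\lceil4C_1\tau\rceil$. Let $\mathcal E$ be the event that exactly $m$ particles come from each $B_z$ and all others come from $G_0$. For every $(j,\nu^*)$, its probability is
$$\frac{N!}{(N-mA)!\,(m!)^A}\Big(\frac\eta N\Big)^{mA}\Big(1-\frac1N\Big)^{N-mA}\ge(\log N)^{-O(1)}.$$

Given $\mathcal E$, the pair $(j,\nu^*)$ is still uniform, and it is independent of the ensemble and its clustering. With conditional probability $1-o(1)$, each draw from $B_z$ is within $\epsilon^{q-1}/8$ of $z$, and each draw from $G_0$ is within $1/4$ of the origin. Assume this.

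*One cluster is stray.* The grid particles have total weight $mA$, and $K\le A-1$. So some cluster receives weight more than $m+m/A$ from them. One grid point contributes at most $m$. Hence two distinct grid points $z,z'$ each contribute at least $m/A^2$ to this cluster.

Fix a coordinate in which $z$ and $z'$ differ. With probability $1/(d2^q)$, this coordinate is $j$ and $t(\nu^*)=z_j$. Then for each $i$, one of $z_j,z'_j$ lies outside $U_i$. The particles of that grid point satisfy $|x_j-t_i|\ge\epsilon_i/(4\epsilon)$, and so do all draws from $G_0$. The remaining particles have total weight at most $mA$. The particles satisfying this inequality therefore carry at least a fraction $A^{-3}$ of the cluster's weight.

By Lemma 1(b), the cluster's Gaussian gives each slab $\{|x_j-t_i|\le2\epsilon_i(\log N)^2\}$ mass at most $16A^{3/2}/\log N$. The cluster also has a member near $z$, so (M2) applies to $\{|x_1|\le h\}$. Thus
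$$g_1\ge(1-o(1))\frac mN\ge u_0.$$

We have shown that $\mathbb P(g_1\ge u_0)\ge(\log N)^{-O(1)}$. By Proposition 1, the filter fails with probability at least $(\log N)^{-O(1)}N^{-\delta}$. For large $N$ this is at least $N^{-2\delta}\ge N^{-e^{-c\tau}}$. ∎

**Remark 1. The number of clusters.** Suppose a $K$-clustering scheme guarantees $\sup_n\mathbb E\|\hat\pi_n-\pi_n\|\le C'N^{-\kappa}$ on all $(d,M,\tau)$-benign models with $M\ge3$. The constant $C'$ may depend on $d$, $M$ and $\tau$ in any way. By Proposition 4, either $\kappa\le e^{-c\tau}$ or
$$K\ge\min\big\{2^{(M-2)d},\ \tau/C_0\big\}.$$
So the Monte Carlo rate requires a number of clusters that is exponential in $(M-2)d$ or proportional to the memory of the system.

**Remark 2. The curse of dimensionality.** Take $\tau=d/C_0$ and $K\le d/C_0^2$ in Proposition 3. Every ensemble size from $d$ to $\exp(e^{cd/C_0})$ fails with probability at least $1/2$ on some three-mode model. Perfect clustering is accurate on that same model as soon as $N\gg d^2$.

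**Remark 3. Scope.** These are worst-case bounds, and they do not contradict [3]. The convergence result there assumes perfect clustering of the prediction from the approximate density. It also chooses $N$ from the weights and moments of the modes. Our models depend on $N$ and contain very light and very narrow modes.

The proofs use the facts that every particle keeps its weight and that the scheme does not see parents. They do not apply to pruning, trimming, or clustering by ancestry. They also do not cover informative measurements, which can remove stray mass.

## V. Conclusions

We have shown that a GMM representation of the true filter and exponential forgetting do not give the PGM filter a uniform Monte Carlo guarantee. On worst-case time-varying models with uninformative measurements, every position-based scheme that keeps all particles and uses at most $\tau/C_0$ clusters can amplify a small error geometrically. When $d\ge C_0\tau$, this defeats ensembles of doubly exponential size in $\tau$. In any dimension, it limits the convergence exponent to $e^{-c\tau}$ if fewer than $2^{(M-2)d}$ clusters are used. It remains open whether a pruning rule restores a polynomial guarantee with few clusters, and whether the bound in Remark 1 is sharp.
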